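\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\diver}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the isomorphism property of stable solutions to a stationary mean field game system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berry, Ley and Silva wrote a stationary mean field game system on the torus, with quadratic Hamiltonian and local coupling $f$, as an equation $F=0$ in a Banach space. Under compactness and differentiability assumptions, they showed that $dF$ is invertible at a stable solution, that is, when the linearized system has no nonzero classical solution. We give a short proof in which a density argument replaces their regularity bootstrap. It covers every $f\in C^1_b$ if ``classical'' means $C^1$ with continuous Laplacian. If ``classical'' means $C^2$, we also require $f'$ to be locally H\"older continuous. This is less than the original proof uses, and a counterexample shows that the requirement cannot be omitted. When $f'$ is locally $\alpha$-H\"older continuous, the same argument gives invertibility in $C^{2,\alpha}\times C^{2,\alpha}$ without monotonicity of the coupling.
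\end{abstract}

\section{Introduction}

Mean field games (MFG) describe equilibria among a large number of similar agents. The theory goes back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}. When the coupling is not monotone, several equilibria may coexist. Briani and Cardaliaguet \cite{BC} singled out the \emph{stable} ones, at which the linearized system has only the zero solution. Berry, Ley and Silva \cite{BLS} based on this notion a numerical analysis of the system
\begin{equation}\label{eq:mfg}
\begin{cases}
-\Delta u+\frac12|Du|^2+\lambda u=f(m) & \text{in }\TT^d,\\
-\Delta m-\diver(mDu)+\lambda m=\lambda m_0 & \text{in }\TT^d.
\end{cases}
\end{equation}
Throughout, $\lambda>0$, $\alpha\in(0,1)$, $m_0\in C^{0,\alpha}(\TT^d)$ is a probability density, and $f\in C^1_b(\RR)$.

The central result of \cite{BLS} is its Theorem 3.2. System \eqref{eq:mfg} is written as $F(u,m)=0$ with $F=I+T\circ G$, where $T$ inverts $\lambda-\Delta$ and $G$ collects the other terms. The mapping $F$ acts on a Banach space $X$ lying between $C^{2,\alpha}\times C^{2,\alpha}$ and $H^1\times L^2$. The theorem states that, if $G$ is of class $C^1$ and $T$ is compact, then $dF[u,m]$ is an isomorphism on $X$ at every stable solution. The sensitivity analysis, the finite element error estimates and the convergence of Newton's method in \cite{BLS} rest on this property.

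The difficulty is injectivity. Stability excludes only \emph{classical} solutions to the linearized system, whereas the elements of $X$ may be rough. In \cite[Lemma 2.7]{BLS}, weak solutions are shown to be classical by a bootstrap on Lebesgue exponents, with separate cases $d\le2$, $d\in\{3,4\}$ and $d\ge5$. That argument uses $W^{2,p}$ and Schauder estimates and the Sobolev and Morrey inequalities. It also uses an $L^2$ uniqueness theorem and a $W^{1,p}$ estimate for Fokker--Planck equations. The space $C^{2,\alpha}\times C^{2,\alpha}$ is treated separately, for $f'\geq0$, by a priori estimates and the Leray--Schauder fixed point theorem \cite[Theorem 3.5]{BLS}.

The approach has since been extended to less regular Hamiltonians under a generalized stability condition \cite{BLS2}, to time-dependent systems \cite{Berry}, and to games of controls \cite{Zorkot}. In \cite[Definition 3.13]{Berry} and \cite[Definition 3.2]{Zorkot}, stability is defined directly through weak or mild solutions, so the passage from classical to weak uniqueness does not arise there.

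\medskip

Our proof makes this passage by transferring \emph{surjectivity} from a small space to a large one, which only requires density. The linearized operator has the form $I+K$. We check that $K$ is compact both on $W=H^1\times L^2$ and on a dense subspace $E$ of regular pairs, in which stability applies directly. Then
\[
\text{injective on }E\ \Longrightarrow\ \text{onto }E\ \Longrightarrow\ \text{onto }W\ \Longrightarrow\ \text{injective on }W\supset X.
\]
The first and last implications are the Fredholm alternative. The middle one holds because the range in $W$ is closed and contains $E$. The argument is the same in every dimension, and it needs no $L^p$ theory and no result on equations with variable coefficients.

Comparing the Fredholm theories of one operator in two nested spaces is a classical device for integral equations; see Lax \cite{Lax} and Kress \cite[Chapter 4]{Kress} for results of this kind. We claim no novelty for it. Our contribution is its use for \eqref{eq:mfg}, with a space $E$ on which the second order coupling term $\diver(mDv)$ is a compact perturbation.

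\medskip

One point of the statement needs care. Theorem 3.2 of \cite{BLS} is stated for $f\in C^1_b(\RR)$, but the lemma used in its proof also assumes that $f'$ is locally Lipschitz continuous. When $f'$ is merely continuous, the meaning of ``classical'' matters. We treat both natural meanings, keeping the assumptions of \cite{BLS} on the spaces and on $T$ and $G$.
\begin{itemize}
\item If it means $C^1$ with continuous Laplacian, we prove the theorem for every $f\in C^1_b(\RR)$.
\item If it means $C^2$, we prove the theorem whenever $f'$ is locally H\"older continuous. This includes every case reached by the proof in \cite{BLS}. With this meaning, the statement for all $f\in C^1_b(\RR)$ is false (Proposition \ref{prop:counter}).
\end{itemize}

Section \ref{sec:lin} collects two standard tools and defines stability. Section \ref{sec:iso} proves the isomorphism property (Theorem \ref{thm:isom}) and its version in $C^{2,\alpha}\times C^{2,\alpha}$ (Theorem \ref{thm:holder}). Section \ref{sec:appl} applies the latter to monotone couplings and to Newton's method. The counterexample, which no other result uses, is built in Appendix \ref{sec:counter}.

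\paragraph{Notations} Function spaces are taken over $\TT^d=\RR^d/\ZZ^d$ unless another domain is shown, and derivatives are distributional. We set $C^{k,0}=C^k$ and
\[
C_\Delta=\{w\in C^1:\ \Delta w\in C^0\}.
\]
The space $C^1_b(\RR)$ consists of the bounded $C^1$ functions with bounded derivative. We write $\cL(V,V')$ for the bounded linear operators from $V$ to $V'$, and $dF[x]$ for the Fr\'echet differential of $F$ at $x$.

\section{The linearized system}\label{sec:lin}

\subsection{Preliminaries}

We use the \emph{Fredholm alternative} in the following form \cite[Theorem 6.6]{Brezis}. If $K$ is a compact linear operator on a Banach space, then $I+K$ has a finite dimensional kernel and a closed range, whose codimension is the dimension of the kernel. In particular, $I+K$ is injective if and only if it is surjective, and it is then an isomorphism.

Let $S=(\lambda-\Delta)^{-1}$ be the Fourier multiplier with symbol $(\lambda+4\pi^2|k|^2)^{-1}$, $k\in\ZZ^d$. It is a continuous bijection of the space of distributions on $\TT^d$, and it is bounded from $H^s$ to $H^{s+2}$. For $\theta\in[0,1)$, we define the Banach space
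\[
\cD_\theta=S(C^{0,\theta}),\qquad \|w\|_{\cD_\theta}=\|\lambda w-\Delta w\|_{C^{0,\theta}}.
\]
The following facts are standard. A parabolic analogue of the case $\theta=0$ appears in \cite[Lemma 3.1]{Zorkot}.

\begin{lem}\label{lem:S}
We have $\cD_0=C_\Delta$ and, for $\theta\in(0,1)$, $\cD_\theta=C^{2,\theta}$ with equivalent norms. For every $\theta\in[0,1)$, both embeddings $\cD_\theta\subset C^{1,\theta}\subset C^{0,\theta}$ are compact.
\end{lem}

\begin{proof}
The operator $S$ is the convolution with $\int_0^\infty e^{-\lambda t}p_t\,dt$, where $p_t$ is the periodic heat kernel. This function belongs to $W^{1,1}$, since $\|p_t\|_{W^{1,1}}\le 1+Ct^{-1/2}$. Convolution with an $L^1$ function is compact on $C^0$, by the continuity of translations in $L^1$ and the Arzel\`a--Ascoli theorem. Hence $\cD_0\subset C^1$ compactly, and $\cD_0=C_\Delta$.

Let $\theta>0$ and $w\in\cD_\theta$. Then $w\in C^1$, so $\Delta w\in C^{0,\theta}$. The H\"older regularity theorem for Poisson's equation \cite[Chapter 4]{GT} says that such a function is in $C^{2,\theta}$. The reverse inclusion is clear, and the norms are equivalent by the open mapping theorem. The remaining compactness statements follow from the Arzel\`a--Ascoli theorem.
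\end{proof}

\subsection{Stable solutions}

Let $(u,m)\in C^{2,\alpha}\times C^{2,\alpha}$ solve \eqref{eq:mfg}. The linearized system at $(u,m)$ is
\begin{equation}\label{eq:lin}
\begin{cases}
-\Delta v+Du\cdot Dv+\lambda v=f'(m)\rho & \text{in }\TT^d,\\
-\Delta\rho-\diver(\rho Du)+\lambda\rho=\diver(mDv) & \text{in }\TT^d.
\end{cases}
\end{equation}
Every term in \eqref{eq:lin} is a continuous function as soon as $v,\rho\in C_\Delta$. Thus a classical solution may be understood as an element either of $C_\Delta\times C_\Delta$ or of $C^2\times C^2$. This gives two readings of \cite[Definition 2.5]{BLS}.

\begin{defi}[Stable solutions]
The solution $(u,m)$ is \emph{$C_\Delta$-stable} if \eqref{eq:lin} has no nonzero solution in $C_\Delta\times C_\Delta$. It is \emph{$C^2$-stable} if \eqref{eq:lin} has no nonzero solution in $C^2\times C^2$.
\end{defi}

\section{Reformulation and the isomorphism property}\label{sec:iso}

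Following \cite{BLS}, set $W=H^1\times L^2$ and
\[
T(\xi,\zeta)=(S\xi,S\zeta),\qquad
G(v,\rho)=\Big(\tfrac12|Dv|^2-f(\rho),\ -\diver(\rho Dv)-\lambda m_0\Big),\qquad F=I+T\circ G.
\]
System \eqref{eq:mfg} then reads $F(u,m)=0$. The assumption of \cite{BLS} on the spaces is the following.
\begin{enumerate}[label=\textbf{(H)}]
\item The Banach spaces $X$ and $Z$ satisfy $C^{2,\alpha}\times C^{2,\alpha}\subset X\subset W$ and $Z\subset L^1\times(W^{1,\infty})'$ with continuous embeddings. Moreover, $G(X)\subset Z$ and $T(Z)\subset X$.
\end{enumerate}

Given a solution $(u,m)\in C^{2,\alpha}\times C^{2,\alpha}$ to \eqref{eq:mfg}, we define, for $w=(v,\rho)\in W$,
\[
A_1w=Du\cdot Dv-f'(m)\rho,\qquad A_2w=-\diver(\rho Du+mDv),\qquad Kw=(SA_1w,SA_2w).
\]
Then $w$ solves \eqref{eq:lin} in the sense of distributions if and only if $(I+K)w=0$.

As $s\to0$, the quotient $s^{-1}\big(G((u,m)+sw)-G(u,m)\big)$ tends to $(A_1w,A_2w)$ in the sense of distributions. This is immediate for the quadratic terms, and follows from dominated convergence for the term containing $f$. Consequently, if \textbf{(H)} holds and $F\colon X\to X$ is differentiable, then
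\begin{equation}\label{eq:dF}
dF[u,m]=I+K\quad\text{on }X.
\end{equation}

\begin{lem}\label{lem:K}
Let $\theta\in[0,\alpha]$ be such that $f'(m)\in C^{0,\theta}$, and set $E=\cD_\theta\times C^{1,\theta}$. Then $K$ is compact on $W$, compact on $E$, and bounded from $E$ to $\cD_\theta\times\cD_\theta$.
\end{lem}

\begin{proof}
Since $Du$, $m$ and $f'(m)$ are bounded, $(A_1,A_2)$ is bounded from $W$ to $L^2\times H^{-1}$. Hence $K$ is bounded from $W$ to $H^2\times H^1$, and it is compact on $W$ by Rellich's theorem.

For $E$ we use Lemma \ref{lem:S}. The operator $A_1$ is bounded from $C^{1,\theta}\times C^{0,\theta}$ to $C^{0,\theta}$, and $E$ embeds compactly in the former space. So $SA_1\colon E\to\cD_\theta$ is compact. The expression
\[
-A_2w=D\rho\cdot Du+\rho\Delta u+Dm\cdot Dv+m\Delta v
\]
shows that $A_2$ is bounded from $E$ to $C^{0,\theta}$. So $SA_2$ is bounded from $E$ to $\cD_\theta$, and therefore compact from $E$ to $C^{1,\theta}$.
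\end{proof}

\begin{thm}[Isomorphism property]\label{thm:isom}
Let $f\in C^1_b(\RR)$ and assume \textbf{\textup{(H)}}. Suppose that $G\colon X\to Z$ is of class $C^1$ and that $T\in\cL(Z,Y)$ for some Banach space $Y$ compactly embedded in $X$. Then $F\colon X\to X$ is of class $C^1$, with $dF=I+T\circ dG$. Moreover, $dF[u,m]$ is an isomorphism on $X$ at every solution $(u,m)\in C^{2,\alpha}\times C^{2,\alpha}$ to \eqref{eq:mfg} for which one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(u,m)$ is $C_\Delta$-stable;
\item $(u,m)$ is $C^2$-stable and $f'$ is locally H\"older continuous.
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion is the chain rule. In case (a), take $\theta=0$. In case (b), take $\theta\in(0,\alpha]$ such that $f'(m)\in C^{0,\theta}$. In both cases Lemma \ref{lem:K} applies, and \eqref{eq:lin} has no nonzero solution in $\cD_\theta\times\cD_\theta$.

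\emph{Step 1: $I+K$ is bijective on $E$.} If $w\in E$ and $(I+K)w=0$, then $w=-Kw$ belongs to $\cD_\theta\times\cD_\theta$ and solves \eqref{eq:lin}. Hence $w=0$. The Fredholm alternative in $E$ gives $(I+K)E=E$.

\emph{Step 2: $I+K$ is bijective on $W$.} The range $(I+K)W$ is closed in $W$, because $K$ is compact on $W$. By Step 1 it contains $E$, and thus all smooth pairs, which are dense in $W$. So $I+K$ is surjective on $W$, and the Fredholm alternative in $W$ shows that it is injective.

\emph{Step 3: conclusion.} Since $X\subset W$, Step 2 and \eqref{eq:dF} show that $dF[u,m]$ is injective. The operator $T\circ dG[u,m]$ belongs to $\cL(X,Y)$, so it is compact on $X$. The Fredholm alternative in $X$ ends the proof.
\end{proof}

\begin{rem}
The regularity statement \cite[Lemma 2.7]{BLS} is a by-product of the same reasoning. Let $\theta$ be as in Lemma \ref{lem:K}, and do not assume stability. Write $E=(I+K)E\oplus N$, with $\dim N=\dim\ker_E(I+K)$. The space $(I+K)W+N$ is closed in $W$ and contains $E$, so it equals $W$. Hence $\dim\ker_W(I+K)\le\dim N$, and the two kernels coincide. Every solution to \eqref{eq:lin} in $W$ therefore lies in $\cD_\theta\times\cD_\theta$.
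\end{rem}

The condition on $f'$ in (b) holds in all the applications of \cite[Section 5]{BLS}, where $f'$ is locally Lipschitz continuous. The next result, proved in Appendix \ref{sec:counter}, shows that it cannot be omitted.

\begin{prop}\label{prop:counter}
Let $d=2$, $\lambda=4\pi^2$, $\alpha\in(0,1)$, and
\[
X=W^{1,4}\times L^4,\qquad Y=H^2\times H^1,\qquad Z=L^2\times H^{-1}.
\]
There exist $f\in C^1_b(\RR)$, a probability density $m_0\in C^{0,\alpha}$, and a $C^2$-stable solution $(u,m)\in C^{2,\alpha}\times C^{2,\alpha}$ to \eqref{eq:mfg}, such that the assumptions of Theorem \ref{thm:isom} on $X$, $Y$, $Z$, $T$ and $G$ hold, but $dF[u,m]$ is not injective on $X$.
\end{prop}

We turn to the smallest space allowed by \textbf{(H)}. Here Step 1 is enough, and no sign condition on $f'$ is needed.

\begin{thm}[Isomorphism property in $C^{2,\alpha}\times C^{2,\alpha}$]\label{thm:holder}
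Let $f\in C^1_b(\RR)\cap C^{1,\alpha}_{\rm loc}(\RR)$, $X=C^{2,\alpha}\times C^{2,\alpha}$ and $Z=C^{0,\alpha}\times C^{0,\alpha}$. Then \textbf{\textup{(H)}} holds, and $I+K$ is an isomorphism on $X$ at every $C^2$-stable solution $(u,m)\in X$ to \eqref{eq:mfg}. If $G\colon X\to Z$ is of class $C^1$, this isomorphism is $dF[u,m]$.
\end{thm}

\begin{proof}
We have $G(X)\subset Z$ because $f$ is Lipschitz continuous, and $T\in\cL(Z,X)$ by Lemma \ref{lem:S}. Take $\theta=\alpha$, so that $X=\cD_\alpha\times\cD_\alpha\subset E$ and $K\in\cL(E,X)$. By Step 1 above, for each $y\in X$ there is a unique $w\in E$ with $(I+K)w=y$, and $w=y-Kw\in X$. Thus $I+K$ is a bounded bijection of $X$. The last assertion is \eqref{eq:dF}.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Monotone couplings}

To recover \cite[Theorem 3.5]{BLS} from Theorem \ref{thm:holder}, it remains to see that monotonicity implies stability. This is \cite[Theorem 2.9(i)]{BLS}. We include its proof, which is the usual Lasry--Lions computation \cite{LL}.

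\begin{prop}
If $f\in C^1_b(\RR)$ and $f'\ge0$, every solution $(u,m)\in C^{2,\alpha}\times C^{2,\alpha}$ to \eqref{eq:mfg} is $C^2$-stable.
\end{prop}

\begin{proof}
Set $Lz=-\Delta z+Du\cdot Dz+\lambda z$ and $L^*z=-\Delta z-\diver(zDu)+\lambda z$. If $z\in C^2$ and $Lz\ge0$, then $z\ge0$, as one sees at a minimum point. The same holds for $L^*$, since $L^*z=e^{-u}L(e^uz)$. In particular $m\ge0$, and both operators are injective on $C^2$.

Let $(v,\rho)\in C^2\times C^2$ solve \eqref{eq:lin}. The identity $\int\rho\,Lv\,dx=\int v\,L^*\rho\,dx$ gives
\[
\int_{\TT^d}\big(m|Dv|^2+f'(m)\rho^2\big)\,dx=0.
\]
Hence $mDv=0$, so $L^*\rho=0$ and $\rho=0$. Then $Lv=0$, and $v=0$.
\end{proof}

\subsection{Newton's method}

Let $F$ be a $C^1$ mapping between Banach spaces. Newton's method converges locally and superlinearly to any zero of $F$ at which $dF$ is an isomorphism. The convergence is quadratic if $dF$ is locally Lipschitz continuous; see \cite[Chapter 2]{HPUU}. We can therefore remove the assumption $f'\ge0$ from \cite[Theorem 5.10]{BLS}.

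\begin{cor}
Let $f\in C^1_b(\RR)\cap C^2(\RR)$, and let $(u,m)\in X=C^{2,\alpha}\times C^{2,\alpha}$ be a $C^2$-stable solution to \eqref{eq:mfg}. Newton's method for $F=0$, started close enough to $(u,m)$ in $X$, converges superlinearly to $(u,m)$ in $X$. If $f''$ is locally Lipschitz continuous, the convergence is quadratic.
\end{cor}

\begin{proof}
Composition with $f$ and composition with $f'$ are $C^1$ mappings of $C^0$ into itself. Since $D(f(\rho))=f'(\rho)D\rho$, the mapping $\rho\mapsto f(\rho)$ is of class $C^1$ from $C^1$ to $C^1$, hence from $C^{2,\alpha}$ to $C^{0,\alpha}$. Its differential is locally Lipschitz continuous if $f''$ is. The other terms of $G$ are constant or bounded quadratic mappings from $X$ to $C^{0,\alpha}$. We conclude by Theorem \ref{thm:holder}.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:counter}}\label{sec:counter}

We perturb a constant solution at which \eqref{eq:lin} is degenerate, so that the kernel survives but none of its nonzero elements is $C^2$. The loss of regularity in Step 3 is the classical one for Poisson's equation with a continuous right-hand side that is not Dini continuous; compare \cite[Problem 4.9]{GT} and \cite{Elgindi}.

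The assumptions on $X$, $Y$, $Z$, $T$ and $G$ hold for every $f\in C^1_b(\RR)$ and $m_0\in C^{0,\alpha}$. Indeed, $T\in\cL(Z,Y)$, and $Y\subset X$ compactly since $d=2$. The quadratic part of $G$ is bounded from $X$ to $Z$. The mapping $\rho\mapsto f(\rho)$ from $L^4$ to $L^2$ has as G\^ateaux differential the multiplication by $f'(\rho)$. It is of class $C^1$, because $\rho\mapsto f'(\rho)$ is continuous on $L^4$ by dominated convergence.

\medskip
\emph{Step 1: a family of solutions.} Let $g\colon\RR\to\RR$ be continuous, odd, compactly supported and nonnegative on $[0,\infty)$, with $g(s)=1/|\log s|$ for $0<s\le1/2$. Let $\Phi(s)=\int_0^sg$, and let $\chi\in C^1_b(\RR)$ satisfy $\chi(s)=s$ for $|s|\le1$. For $t\in J=[3,17/4]$ and small $\varepsilon>0$, set
\[
\varphi(x)=\sin(4\pi x_1)\sin(4\pi x_2),\qquad m=1+\varepsilon\varphi,\qquad f(1+s)=-\lambda t\chi(s)+\varepsilon^2\Phi(s/\varepsilon).
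\]
For $\varepsilon=0$ we omit the last term. Then $f\in C^1_b(\RR)$ and
\[
f(m)=-\lambda t\varepsilon\varphi+\varepsilon^2\Phi(\varphi),\qquad f'(m)=-\lambda t+\varepsilon g(\varphi).
\]
The mapping $u\mapsto-\Delta u+\frac12|Du|^2+\lambda u$ from $C^{2,\alpha}$ to $C^{0,\alpha}$ has the invertible differential $\lambda-\Delta$ at $0$. By the inverse function theorem, there is $\varepsilon_0>0$ such that the first equation of \eqref{eq:mfg} has a unique small solution $u\in C^{2,\alpha}$ for $(\varepsilon,t)\in[0,\varepsilon_0]\times J$. It depends continuously on $(\varepsilon,t)$ and vanishes for $\varepsilon=0$. Define
\[
m_0=m-\lambda^{-1}\big(\Delta m+\diver(mDu)\big).
\]
This function belongs to $C^{0,\alpha}$, has integral $1$, and is positive if $\varepsilon_0$ is small. With these data, $(u,m)$ solves \eqref{eq:mfg}.

Let $K_{\varepsilon,t}$ be the associated operator on $E=\cD_0\times C^1$. It is compact by Lemma \ref{lem:K}, and it is continuous in $(\varepsilon,t)$ for the operator norm.

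\medskip
\emph{Step 2: for small $\varepsilon$, there is $t_\varepsilon\in J$ such that $I+K_{\varepsilon,t_\varepsilon}$ is not injective on $E$.} We have $K_{0,t}(v,\rho)=(\lambda tS\rho,-S\Delta v)$. On the Fourier mode $k\in\ZZ^2$, this operator acts by the matrix
\begin{equation}\label{eq:modes}
\frac1{1+|k|^2}\begin{pmatrix}0&t\\|k|^2&0\end{pmatrix},\qquad\text{with eigenvalues }\pm\frac{\sqrt t\,|k|}{1+|k|^2}.
\end{equation}
For $t\in J$ and $|k|\ne1$, these eigenvalues lie in $(-1,1)$. For $|k|=1$ they are $\pm\sqrt t/2$.

Let $E_{\rm s}\subset E$ be the closed subspace of pairs invariant under $x\mapsto-x$ and $(x_1,x_2)\mapsto(x_2,x_1)$. The function $\varphi$ has these symmetries, and so does $u$ by uniqueness. Hence $K_{\varepsilon,t}$ preserves $E_{\rm s}$. The symmetric functions with frequencies $|k|=1$ are the multiples of $\cos2\pi x_1+\cos2\pi x_2$. Therefore, on $E_{\rm s}$, the operator $K_{0,3}$ has no eigenvalue in $(-\infty,-1]$. The operator $K_{0,17/4}$ has exactly one, which is algebraically simple and smaller than $-1$.

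If $K$ is compact and $I+K$ is injective, the Leray--Schauder degree of $I+K$ on the unit ball is $(-1)^\beta$, where $\beta$ counts the eigenvalues of $K$ in $(-\infty,-1)$ with algebraic multiplicity \cite[Section 8]{Deimling}. On $E_{\rm s}$, the degree of $I+K_{0,t}$ is thus $1$ for $t=3$ and $-1$ for $t=17/4$. The same holds for $I+K_{\varepsilon,t}$ when $\varepsilon$ is small. By homotopy invariance, $I+K_{\varepsilon,t}$ cannot be injective for all $t\in J$.

\medskip
\emph{Step 3: if $\varepsilon>0$ and $(v,\rho)\in C^2\times C^2$ solves \eqref{eq:lin}, then $\rho=0$ on the grid $Q=(\frac14\ZZ)^2/\ZZ^2$.} Fix $a\in Q$. Since $\varphi(a+x)=\pm\varphi(x)$, with a sign depending only on $a$, and since $g$ is odd, the first equation of \eqref{eq:lin} gives
\begin{equation}\label{eq:expand}
\Delta v(a+x)=\Delta v(a)\mp\varepsilon\rho(a)\,g(\varphi(x))+O(|x|).
\end{equation}
The function $h(x)=x_1x_2/|x|^4$ is harmonic in $\RR^2\setminus\{0\}$ and has zero mean on circles centered at $0$. Set $z(x)=v(a+x)-v(a)-Dv(a)\cdot x$, so that $z=O(|x|^2)$ and $Dz=O(|x|)$. On $\Omega_r=\{r<|x|<1/8\}$, Green's formula yields
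\[
\int_{\Omega_r}h(x)\,\Delta v(a+x)\,dx=\int_{\partial\Omega_r}(h\,\partial_\nu z-z\,\partial_\nu h)=O(1)\qquad\text{as }r\to0.
\]
By \eqref{eq:expand}, the quantity $\rho(a)\int_{\Omega_r}g(\varphi)h\,dx$ remains bounded as $r\to0$.

Now $g(\varphi)h\ge0$ on $\Omega_r$, because $\varphi$ has the sign of $x_1x_2$ there. Near $0$ in the sector $\{0<x_1<x_2<2x_1\}$, we have
\[
g(\varphi)h\ge \frac{c}{|x|^2\,\big|\log|x|\big|}
\]
for some $c>0$, and this lower bound is not integrable. Hence $\rho(a)=0$.

\medskip
\emph{Step 4: for $t=t_\varepsilon$ and small $\varepsilon>0$, the solution is $C^2$-stable.} Suppose not. By Step 3, there are $\varepsilon_n\to0$ and pairs $w_n=(v_n,\rho_n)$ with
\[
\|w_n\|_E=1,\qquad w_n=-K_{\varepsilon_n,t_{\varepsilon_n}}w_n,\qquad \rho_n=0\text{ on }Q.
\]
Along a subsequence, $t_{\varepsilon_n}\to t\in J$, and the operators converge in norm to the compact operator $K_{0,t}$. Along a further subsequence, $w_n$ then converges in $E$ to some $(v,\rho)\ne0$ in the kernel of $I+K_{0,t}$, with $\rho=0$ on $Q$.

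By \eqref{eq:modes}, $\rho$ is a linear combination of $e^{\pm2\pi ix_1}$ and $e^{\pm2\pi ix_2}$. These are four distinct characters of the group $Q$, so they are linearly independent on $Q$. Thus $\rho=0$ and $v=-\lambda tS\rho=0$, a contradiction.

Finally, $E\subset X$. By Step 2 and \eqref{eq:dF}, $dF[u,m]$ is not injective on $X$ at this $C^2$-stable solution. \qed

\end{document}
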